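Claude

*Autonomous unpublished manuscript*

*Research article*

# Weak convergence of conditional single index U-processes for locally stationary functional time series under sharp mixing and bandwidth conditions

**Abstract:** We study kernel conditional U-processes of any order $m$ with a single index, for locally stationary and absolutely regular functional time series. Let $h$ be the bandwidth, $\phi(h)$ the small-ball rate and $N=nh\phi(h)$. We prove weak convergence to an explicit Gaussian process at the rate $\sqrt N$, whatever the order. The convergence is uniform over a class with a finite uniform entropy integral and over a shrinking Hilbert ball of directions. With $p>2$ moments and $N\to\infty$, it suffices that either $\beta(k)=o(k^{-2(p-1)/(p-2)})$ or $N\beta(\lceil\delta/\phi(h)\rceil)\to0$ for every $\delta>0$. Stationary counterexamples show that this alternative is also necessary for a class of mixing rates that contains all polynomial and polynomial-logarithmic ones. The proof couples the whole U-process with its analogue for independent observations. As consequences, the direction may be estimated from the same sample, and a bootstrap without blocks is valid.

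**Keywords:** conditional U-statistics; U-processes; absolute regularity; maximal coupling; single index; local stationarity

**Mathematics Subject Classification:** 60F17, 62G08, 62G09, 62G20, 62M10

## 1. Introduction and motivations

U-statistics go back to Hoeffding [21], and U-processes of independent data are treated in [1, 11]. For absolutely regular sequences, Arcones and Yu [2] proved a uniform central limit theorem over bounded VC classes. Giraudo [18] recently treated a single kernel of any order under $\sum k\beta(k)<\infty$. Conditional U-statistics were introduced by Stute [31] and extended to dependent data in [20]. For independent data, uniform consistency is studied in [13] and the approximation of suprema in [9].

Kernel estimators of order one often have the same limit for mixing data as for independent data; see [3, 29], and [24] for functional covariates. Under local stationarity [10], pointwise limit theorems are due to Vogt [33] and Kurisu [22], and empirical processes are studied through bracketing in [25, 26]. Drees and Rootzén [14] proved uniform limit theorems for empirical processes of rare events in stationary arrays.

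Conditional U-processes of functional data were considered in [6, 30]. Bouzebda [5] added the single index structure of [15]. Theorems 4.1 and 4.2 of [5] assert weak convergence over VC-type classes, with a normalization of order $(nh^m\phi(h))^{1/2}$. Their hypotheses include $\beta(k)=O(k^{-\gamma})$ with $\gamma>2$, $nh^m\phi(h)^m\to\infty$, $nh^{2m+1}\to\infty$, and a joint small-ball bound for $2m$ observations.

The objective of this paper is to improve those theorems in four respects.

1. **Rate.** The correct normalization is $(nh\phi(h))^{1/2}$ for every $m$. The bandwidth is bounded below only by $nh\phi(h)\to\infty$, and joint bounds are needed only for pairs of observations.
2. **Dependence.** Our mixing condition is sharp. For example, let $\phi(h)=h$ and $nh^2\to\infty$. Convergence holds for all admissible arrays with $\beta(k)\le Ak^{-\gamma}$ if and only if
$$\gamma>\frac{2(p-1)}{p-2}\qquad\text{or}\qquad nh^{2+\gamma}\to0 .$$
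In particular, non-summable coefficients can be allowed.
3. **Complexity.** The VC condition is replaced by the uniform entropy integral. The directions may fill a ball of radius $O(h)$ in an infinite-dimensional space, with no entropy condition on that ball.
4. **Mode of approximation.** We give a coupling with independent data, with an explicit error bound.

Our setting is narrower than that of [5] in some other respects. The evaluation points stay within $O(h)$ of fixed sites, since weak convergence fails on macroscopic sets (Remark 4.5). Unbounded envelopes must be dominated by a product, which also enters the pair bound. Finally, a continuity condition on conditional laws replaces the error model of [5].

Several ideas are borrowed. Goldstein's coupling [19] was applied to absolutely regular empirical processes by Rio [27, 28], and dyadic couplings are familiar from strong approximation [12]. Decoupling by random selection is classical [4, 11]. Lemma 7.1 combines a Gaussian comparison argument as in [17], the treatment of partially integrated classes in [16], and the type 2 viewpoint of [34]. For order one, the exponent $2(p-1)/(p-2)$ is implicit in the sufficient conditions of [24], and our condition (M2) corresponds to the blocking conditions (B1)–(B2) of [14]. Superposing rare perturbations is a standard source of counterexamples [7]. The step that carries the coupling over to every order, at no cost in mixing or entropy, is Lemma 7.2.

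Section 2 gives the framework. Section 3 contains the coupling and the linearization, and Section 4 the limit theorems and their converse. Applications and concluding remarks occupy Sections 5 and 6. The proofs are in Section 7, and the standard results that they use are stated in the Appendix.

## 2. Background and preliminaries

### 2.1. Notation

The letters $C,c$ denote positive constants that depend neither on $n$ nor on the auxiliary parameters $\delta,d,L$. We write $\nu f=\int f\,d\nu$, $\nu^m$ for the $m$-fold product of $\nu$, and $d_{TV}(\nu,\nu')=\sup_B|\nu(B)-\nu'(B)|$. The set of $m$-tuples of distinct indices in $\{1,\dots,n\}$ is $I_n^m$. The $\varepsilon_i$ are independent uniform signs, independent of everything else.

Throughout, $h=h_n$ and $\phi=\phi(h_n)$ satisfy
$$h\to0,\qquad \phi\to0,\qquad N:=nh\phi\to\infty ,$$
and $n$ is sufficiently large.

### 2.2. Model and kernel estimation

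We observe $(X_i,Y_i)=(X_{i,n},Y_{i,n})$, $1\le i\le n$, with values in $\mathcal H\times\mathcal Y$. Here $\mathcal H$ is a separable Hilbert space and $\mathcal Y$ is Polish.

The semi-metric $d_\theta(x,X)=|\langle\theta,X-x\rangle|$ depends on $x$ only through $t=\langle\theta,x\rangle$. We therefore call $s=(u,t,\theta)\in(0,1)\times\mathbb R\times\mathcal H$ a *site*, and put
$$w_s(i,X)=K_1\Big(\frac{u-i/n}{h}\Big)K_2\Big(\frac{|\langle\theta,X\rangle-t|}{h}\Big).$$
For $\mathbf s=(s_1,\dots,s_m)$ and $\varphi:\mathcal Y^m\to\mathbb R$, not necessarily symmetric, the estimator of [5] is
$$\tilde r_n(\varphi,\mathbf s)=\frac{\sum_{\mathbf i\in I_n^m}\varphi(Y_{i_1},\dots,Y_{i_m})\prod_{k}w_{s_k}(i_k,X_{i_k})}{\sum_{\mathbf i\in I_n^m}\prod_{k}w_{s_k}(i_k,X_{i_k})}.$$
It is set to zero when the denominator vanishes. Its deterministic centering is
$$r_n(\varphi,\mathbf s)=\Big(\bigotimes_{k}P_{n,s_k}\Big)\varphi,\qquad P_{n,s}(B)=\frac{\sum_i\mathbb E[w_s(i,X_i)\mathbb 1_B(Y_i)]}{\sum_i\mathbb E\,w_s(i,X_i)} .$$
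Suppose that a Markov kernel $s\mapsto P_s$ is given such that $P_{(i/n,t,\theta)}$ is the law of $Y_i$ given $\langle\theta,X_i\rangle=t$. The regression functional is then
$$r^{(m)}(\varphi,\mathbf s)=\Big(\bigotimes_kP_{s_k}\Big)\varphi .$$
This kernel is needed only when the bias is discussed.

### 2.3. Local coordinates

Fix sites $s_k=(u_k,t_k,\theta_k)$, $1\le k\le m$, which may coincide. Fix also $R\ge0$ and a closed subspace $\mathcal H_0\subset\mathcal H$, with orthogonal projector $\Pi$. Let
$$V=\{v=(v',v'',\vartheta)\in\mathbb R^2\times\mathcal H_0:\ |v'|,\,|v''|,\,\|\vartheta\|\le R\}.$$
We study the process
$$\mathbb Z_n(\varphi,\mathbf v)=\sqrt N\,(\tilde r_n-r_n)(\varphi,\mathbf s+h\mathbf v),\qquad \varphi\in\mathcal F,\quad \mathbf v\in V^m .$$
The choice $\mathcal H_0=\{0\}$ keeps the directions fixed, while $\mathcal H_0=\mathcal H$ lets each of them range over a full ball.

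Put
$$\tau_{i,k}=\frac{i/n-u_k}{h},\qquad W_{i,k}=\frac{\langle\theta_k,X_i\rangle-t_k}{h},\qquad \zeta_{i,k}=(W_{i,k},\Pi X_i).$$
Then $w_{s_k+hv}(i,X_i)=K_v(\tau_{i,k},\zeta_{i,k})$, where
$$K_v(\tau,w,x)=K_1(v'-\tau)\,K_2(|w+\langle\vartheta,x\rangle-v''|).$$
With $C_1$ from Assumption 2, let $J_k=\{i:|\tau_{i,k}|\le C_1+R\}$. Set
$$A_{i,k}=\{|W_{i,k}|\le1+R+R\|\Pi X_i\|\}\quad\text{for }i\in J_k,$$
and $A_{i,k}=\emptyset$ otherwise. Observation $i$ receives no weight outside $A_i=\bigcup_kA_{i,k}$. With $G$ from Assumption 5, define
$$\xi_i=G(Y_i)\,(1+\|\Pi X_i\|)\,\mathbb 1_{A_i}.$$

### 2.4. Mixing conditions

For given $n$ and $j$, consider the $d_{TV}$-distance between the joint law of $(X_i,Y_i)_{i\le j}$ and $(X_i,Y_i)_{i\ge j+k}$ and the product of their two laws. The coefficient $\beta(k)$ is the supremum of this distance over $n$ and $j$. For $p\in(2,\infty]$ we write
$$\gamma_p=\frac{2(p-1)}{p-2}\quad(\gamma_\infty=2),\qquad \kappa=\frac12-\frac1p .$$

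### 2.5. Assumptions

**Assumption 1.** [Local stationarity and small balls]

i) For each $k$ there is a finite measure $\Lambda_k$ on $\mathbb R\times\mathcal H_0$, depending only on $s_k$, such that
$$\max_{i\in J_k}\big|\phi^{-1}\mathbb E\,g(\zeta_{i,k})-\Lambda_kg\big|\to0$$
for every bounded Lipschitz $g(w,x)$ that vanishes when $|w|\ge2+R+R\|x\|$. Moreover, $\lambda_k(v):=\iint K_v\,d\tau\,d\Lambda_k$ satisfies $\inf_V\lambda_k>0$.

ii) For some $p\in(2,\infty]$ and all $i\ne j$,
$$\mathbb P(A_i)\le C\phi,\qquad\|\xi_i\|_p\le C\phi^{1/p},\qquad\mathbb E\,\xi_i\xi_j\le C\phi^2. \tag{2.1}$$

iii) If $s_k\ne s_l$, then $\max_i\mathbb P(A_{i,k}\cap A_{i,l})=o(\phi)$.

**Assumption 2.** [Kernels] The functions $K_1:\mathbb R\to[-1,1]$ and $K_2:[0,\infty)\to[0,1]$ are Lipschitz. They are supported in $[-C_1,C_1]$ and $[0,1]$ respectively, with $\int K_1>0$ and $K_2(0)>0$.

**Assumption 3.** [Continuity] For each $k$ there is a probability measure $P_k$ on $\mathcal Y$, depending only on $s_k$, such that
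$$\max_{i\in J_k}\mathbb E\big[\mathbb 1_{A_{i,k}}\,d_{TV}\big(\mathcal L(Y_i\mid\zeta_{i,k}),P_k\big)\big]=o(\phi).$$

**Assumption 4.** [Mixing] At least one of the following holds:

- **(M1)** $k^{\gamma_p}\beta(k)\to0$ as $k\to\infty$;
- **(M2)** $N\beta(\lceil\delta/\phi\rceil)\to0$ as $n\to\infty$, for every $\delta>0$.

**Assumption 5.** [Class of functions] The class $\mathcal F$ is pointwise measurable. It has an envelope $F(\mathbf y)=\prod_kG(y_k)$ with $G\ge1$ measurable, and
$$\int_0^1\sqrt{\psi(x)}\,dx<\infty,\qquad \psi(x)=\sup_Q\log\mathcal N\big(x\|F\|_{L_2(Q)},\mathcal F,L_2(Q)\big).$$
Here $\mathcal N$ is the covering number, and $Q$ ranges over probability measures with $QF^2<\infty$. We adjoin the constants $0$ and $1$ to $\mathcal F$.

### 2.6. Comments on the assumptions

Assumption 1 i) is all that we use of local stationarity. Suppose, as in [5, 22] with moment exponent at least one, that there are stationary approximations with $\mathbb E\|X_{i,n}-X_i^{(i/n)}\|\le C/n$. Replacing $X_{i,n}$ by $X_i^{(i/n)}$ changes $\mathbb Eg(\zeta_{i,k})$ by $O(1/(nh))=o(\phi)$. It is then enough to check the assumption on the stationary family.

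When $\mathcal H_0=\{0\}$ and $\mathcal F$ is bounded, (2.1) with $p=\infty$ reduces to the usual small-ball bounds for one and two observations. If the index has a positive density that is continuous in $(u,t)$, one takes $\phi(h)=h$.

Assumption 3 holds, for instance, when $\mathcal H_0=\{0\}$ and $(u,t)\mapsto P_{(u,t,\theta_k)}$ is continuous in total variation. This includes continuous location-scale models whose errors have a density.

Product envelopes cover all bounded classes and all classes of polynomial growth. VC-type classes have a finite entropy integral. The bounds $|K_1|,K_2\le1$ are only a normalization, because $\tilde r_n$ is a ratio.

## 3. Uniform approximation rates for kernel estimators

Let $E=\{1,\dots,n\}\times\mathcal H\times\mathcal Y$, and let $\partial$ be an extra point. Put $Z_i=(i,X_i,Y_i)$ on $A_i$ and $Z_i=\partial$ otherwise. Functions vanish when one of their arguments is $\partial$, and the point mass $\delta_\partial$ is the zero measure on $E$.

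Let $\mathcal G$ be the class of kernels
$$f_{\varphi,\mathbf v}(z_1,\dots,z_m)=\varphi(y_1,\dots,y_m)\prod_kw_{s_k+hv_k}(i_k,x_k),\qquad z_k=(i_k,x_k,y_k),$$
with $\varphi\in\mathcal F$ and $\mathbf v\in V^m$. Define
$$U_nf=N^{-m}\sum_{\mathbf i\in I_n^m}f(Z_{i_1},\dots,Z_{i_m}).$$
Then $\tilde r_n(\varphi,\mathbf s+h\mathbf v)=U_nf_{\varphi,\mathbf v}/U_nf_{1,\mathbf v}$.

### 3.1. Coupling with independent observations

**Theorem 3.1.** *Let Assumptions 1 ii), 2 and 5 hold. For $\delta\in[\sqrt\phi,1]$ put*
$$q=\lceil\delta^2/\phi\rceil,\qquad\Delta=\sup_{l\ge q}l^{\gamma_p}\beta(l),\qquad\eta=\delta^\kappa+\frac{\min\{N\beta(q),\Delta^\kappa\}}{\delta}+\frac1{\sqrt N}.$$
*On an extension of the probability space there are independent variables $Z_i^*$, with $\mathcal L(Z_i^*)=\mathcal L(Z_i)$, whose U-process $U_n^*$ satisfies*
$$\mathbb P\Big(\sqrt N\sup_{f\in\mathcal G}|U_nf-U_n^*f|>L^m\eta\Big)\le C\Big(\frac1L+\eta\Big)\qquad\text{for all }L\ge1 .$$

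Under Assumption 4, $\limsup_n\eta\le\delta^\kappa$ for each fixed $\delta$. Hence $\eta\to0$ if $\delta=\delta_n$ tends to zero slowly enough. We use this choice from now on.

### 3.2. Hoeffding's decomposition

Let $\pi_i$ be the law of $Z_i$ restricted to $E$, and put
$$\mu_n=N^{-1}\sum_i\pi_i,\qquad\mathbb P_n^*=N^{-1}\sum_i\delta_{Z_i^*},\qquad\mathbb G_n^*=\sqrt N(\mathbb P_n^*-\mu_n).$$
Write $f^{[k]}(z)$ for the integral of $f$ against $\mu_n^{m-1}$, with the $k$th argument held at $z$.

**Theorem 3.2.** *Under Assumptions 1, 2, 4 and 5,*
$$\sup_{f\in\mathcal G}\Big|\sqrt N\,(U_nf-\mu_n^mf)-\sum_{k=1}^m\mathbb G_n^*f^{[k]}\Big|\to0\quad\text{in probability.}$$

## 4. Weak convergence for kernel estimators

Let $P=P_1\otimes\dots\otimes P_m$. Write $\varphi_k(y)$ for the integral of $\varphi$ against $\bigotimes_{l\ne k}P_l$, with the $k$th argument held at $y$.

**Theorem 4.1.** *Under Assumptions 1–5, $\mathbb Z_n$ converges weakly in $\ell^\infty(\mathcal F\times V^m)$ to a tight centered Gaussian process $\mathbb Z$ with covariance*
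$$\mathbb E\,\mathbb Z(\varphi,\mathbf v)\mathbb Z(\bar\varphi,\bar{\mathbf v})=\sum_{k,l:\ s_k=s_l}\frac{\iint K_{v_k}K_{\bar v_l}\,d\tau\,d\Lambda_k}{\lambda_k(v_k)\,\lambda_k(\bar v_l)}\ \mathrm{Cov}_{P_k}(\varphi_k,\bar\varphi_l). \tag{4.1}$$

**Theorem 4.2.** *Let Assumptions 1–5 hold. Suppose that near $\mathbf s$ the functional $r^{(m)}$ is Hölder continuous of order $\alpha\in(0,1]$ in $(u_k,t_k)_{k\le m}$, uniformly in $\varphi$ and in the directions. Then*
$$\sup_{\varphi,\mathbf v}|r_n-r^{(m)}|(\varphi,\mathbf s+h\mathbf v)=O(h^\alpha).$$
*If $Nh^{2\alpha}\to0$, Theorem 4.1 therefore holds with $r^{(m)}$ in place of $r_n$.*

The next result is the converse.

**Theorem 4.3.** *Fix $m\ge1$, $p\in(2,\infty]$ and kernels as in Assumption 2, and let $\phi(h)=h$. Let $\bar\beta\ge0$ be nonincreasing, and suppose that for some $\delta>0$*
$$\limsup_{n\to\infty}\ \min\{N,h^{-\gamma_p}\}\ \bar\beta(\lceil\delta/h\rceil)>0. \tag{4.2}$$
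*Then there exist a strictly stationary sequence with $\beta\le\bar\beta$ and a symmetric $\varphi$ with the following properties. Assumptions 1, 3 and 5 hold with $R=0$, and $r^{(m)}(\varphi,\cdot)=0$. Nevertheless, $\mathbb Z_n(\varphi,0)$ does not converge in law to $\mathbb Z(\varphi,0)$.*

Say that $\bar\beta$ *guarantees convergence* if the conclusion of Theorem 4.1 holds whenever Assumptions 1, 2, 3 and 5 hold and $\beta\le\bar\beta$.

**Corollary 4.4.** *Fix $m$ and $p$, let $\phi(h)=h$, and let $\bar\beta$ be nonincreasing.*

i) *Suppose that $k^{\gamma_p}\bar\beta(k)$ has a limit in $[0,\infty]$. For a given bandwidth sequence, $\bar\beta$ guarantees convergence if and only if it satisfies (M1) or (M2).*

ii) *An arbitrary $\bar\beta$ guarantees convergence for all bandwidths with $h\to0$ and $nh^2\to\infty$ if and only if it satisfies (M1).*

**Remark 4.5.** The normalization of [5] is of order $h^{(m-1)/2}\sqrt N$. For $m\ge2$ it therefore gives the zero process as the limit on our index set.

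With the normalization $\sqrt N$, the time variable cannot range over a fixed interval. To see this, take i.i.d. data, equal sites and a positive limiting variance. Estimators at finitely many distinct times eventually use disjoint observations, so their limits are i.i.d. normal variables. The supremum over an interval of times thus tends to infinity in probability.

**Remark 4.6.** For $\phi(h)=h$, the bias condition of Theorem 4.2 implies (M2) as soon as $\beta(k)=O(k^{-2\alpha})$, whatever the value of $p>2$.

## 5. Applications

### 5.1. Estimated directions

**Corollary 5.1.** *Let Assumptions 1–5 hold with $\mathcal H_0=\mathcal H$, $R>0$ and $t_k=\langle\theta_k,x_k\rangle$. Let $\hat\theta_k$ be any estimators with $\|\hat\theta_k-\theta_k\|=o_{\mathbb P}(h)$, and put $\hat s_k=(u_k,\langle\hat\theta_k,x_k\rangle,\hat\theta_k)$. Suppose that near $\mathbf s$ the functional $r^{(m)}$ is $\alpha$-Hölder in all site coordinates, uniformly in $\varphi$, and that $Nh^{2\alpha}\to0$. Then*
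$$\sqrt N\sup_{\varphi\in\mathcal F}|\tilde r_n(\varphi,\hat{\mathbf s})-\tilde r_n(\varphi,\mathbf s)|\to0\quad\text{in probability.}$$

Neither sample splitting nor a finite grid of directions is required.

### 5.2. A bootstrap without blocks

Let $e_i,e_i'$ be i.i.d., uniform on $\{0,2\}$ and independent of the data. Let $\tilde r_n^{\,e}$ be the estimator in which the weight of observation $i$ is multiplied by $e_i$, and put
$$\mathbb Z_n^e(\varphi,\mathbf v)=\sqrt N(\tilde r_n^{\,e}-\tilde r_n)(\varphi,\mathbf s+h\mathbf v).$$

**Corollary 5.2.** *Under Assumptions 1–5, $(\mathbb Z_n,\mathbb Z_n^e,\mathbb Z_n^{e'})$ converges weakly to three independent copies of $\mathbb Z$. Moreover,*
$$\mathbb P\big(\sup|\mathbb Z_n^e|\le x\mid\text{data}\big)\to\mathbb P\big(\sup|\mathbb Z|\le x\big)$$
*in probability at every continuity point $x$ of the limit.*

Together with Theorem 4.2, this gives simultaneous confidence statements, for example for the conditional Kendall coefficients considered in [5, Section 5.3].

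## 6. Concluding remarks

The order $m$ affects neither the rate, nor the admissible bandwidths, nor the mixing condition, nor the entropy condition. Sharpness refers to the class defined by the pair bound (2.1). Joint bounds on more than two observations may permit slower mixing, and we do not determine that threshold. Envelopes that are not dominated by an admissible product also remain outside our results.

## 7. Mathematical developments

For $z=(i,x,y)$ put $H(z)=G(y)(1+\|\Pi x\|)$. Then $\xi_i=H(Z_i)$ and $|f|\le H^{\otimes m}$ for $f\in\mathcal G$. For a signed measure $Q$ on $E^j$ let $\|Q\|=|Q|H^{\otimes j}$.

Fix an orthonormal basis of $\mathcal H_0$. Let $\Pi_d$ project onto its first $d$ elements, with $\Pi_0=0$, and with $\Pi_d=\Pi$ if $d\ge\dim\mathcal H_0$. Put
$$H_d(z)=G(y)\|(\Pi-\Pi_d)x\|\le H(z).$$
Let $\|Q\|_d$ be the sum of the $j$ integrals obtained from $\|Q\|$ by replacing one factor $H$ with $H_d$. A measure on $E^0$ is a scalar.

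Since $\xi_i\ge1$ on $A_i$, (2.1) gives
$$\mathbb E\xi_i\le\mathbb E\xi_i^2\le C\phi,\qquad\mathbb P(A_i\cap A_j)\le C\phi^2\quad(i\ne j).$$
With $\mathbb M=\sum_i\delta_{Z_i}$ and $m\ge2$, counting the tuples with a repeated index gives
$$\sup_{\mathcal G}|U_nf-N^{-m}\mathbb M^mf|\le\binom m2N^{-m}\sum_i\xi_i^2\,\Big(\sum_i\xi_i\Big)^{m-2}=O_{\mathbb P}(N^{-1}). \tag{7.1}$$
For $m=1$ the difference vanishes.

Suprema over $\mathcal G$ reduce to countable ones, by pointwise measurability of $\mathcal F$ and continuity in $\mathbf v$. Lemmas 7.1 and 7.2 are proved at the end of this section and use only Assumptions 2 and 5.

### Proof of Theorem 3.1

We may assume $\eta\le1$. List the $Z_i$, $i\in\bigcup_kJ_k$, in their natural order, and append copies of $\partial$ until the length is the next power of two, $T=2^J$. Then $cN\le T\phi\le CN$, and the mixing coefficients of this list are at most $\beta$. Choose $j_0$ such that
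$$\frac{\delta}{2\phi}<2^{j_0}\le\frac\delta\phi .$$

**Step 1. Dyadic coupling.** We construct sequences $Z^{(J)}=Z,Z^{(J-1)},\dots,Z^{(j_0)}$. In $Z^{(j)}$, the dyadic blocks of length $2^j$ are independent, and each has the law of the corresponding block of $Z$.

Suppose that $Z^{(j+1)}$ is given, and take one of its blocks $B$ of length $2^{j+1}$. Arrange it as a finite sequence: first the entries of the right half, and then the whole left half as a single last entry. Apply Lemma A.1 to its law and to the law that makes the two halves independent.

The last entries have the same law, so the coupling leaves the left half unchanged. Let $\ell_B$ be the last position in the right half at which the two versions differ, with $\ell_B=0$ if there is none. Then
$$\mathbb P(\ell_B\ge l)\le\beta(l). \tag{7.2}$$
We draw the new version from its conditional law given the old one, independently for different $B$. This defines $Z^{(j)}$. The pairs $(Z^{(j+1)},Z^{(j)})$ restricted to different blocks $B$ are independent.

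**Step 2. The cost of one level.** We distinguish two cases.

- If $\Delta^\kappa\le N\beta(q)$, let $B^\circ$ be the right half of $B$, and let $\Omega_1$ be the sure event.
- Otherwise, let $B^\circ$ consist of the first $\min(q,2^j)$ positions of the right half. Let $\Omega_1$ be the event that $\ell_B\le q$ for all blocks at all levels.

In the second case, (7.2) gives
$$\mathbb P(\Omega_1^c)\le\sum_{j\ge j_0}T2^{-j-1}\beta(q)\le CN\beta(q)/\delta\le C\eta .$$
In both cases put
$$D_B=\sum_{i\in B^\circ}\big(\delta_{Z_i^{(j+1)}}-\delta_{Z_i^{(j)}}\big),\qquad S_j^2=\sum_B\mathbb E\|D_B\|^2,\qquad x_j=2^j\phi .$$

Number the right half by $l=1,\dots,2^j$, and let $\xi_l,\xi_l'$ be the values of $H$ in its two versions. Both families satisfy (2.1), and
$$\|D_B\|\le\sum_{l\in B^\circ}(\xi_l+\xi_l')\mathbb 1\{\ell_B\ge l\}.$$
Since $q\phi\le2\delta^2$, the positions $l\le q$ contribute
$$\mathbb E\Big(\sum_{l\le q}\xi_l\Big)^2\le C(q\phi+q^2\phi^2)\le C\delta^2 .$$
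For $k\le l$ and $l>q$, Hölder's inequality and the identity $\gamma_p(1-2/p)=2-2/p$ give
$$\mathbb E\,\xi_k\xi_l\mathbb 1\{\ell_B\ge l\}\le C\phi^{2/p}\beta(l)^{2\kappa}\le C\Delta^{2\kappa}(l\phi)^{2/p}\,l^{-2}.$$
The same bounds hold for $\xi'$. Summing over $k$, $l$ and the $T2^{-j-1}$ blocks, we obtain
$$S_j^2\le CN\Big\{\frac{\delta^2}{x_j}+\Delta^{2\kappa}x_j^{-2\kappa}\log_+\frac{x_j}{\delta^2}\Big\}.$$
The second term is present only in the first case.

The $x_j$ grow geometrically from $x_{j_0}\in(\delta/2,\delta]$, and $0<\kappa\le1/2$. Hence
$$\sum_{j\ge j_0}\frac{\delta}{\sqrt{x_j}}\le C\sqrt\delta,\qquad\sum_{j\ge j_0}x_j^{-\kappa}\sqrt{\log_+(x_j/\delta^2)}\le C\delta^{-\kappa}\sqrt{\log(e/\delta)}\le \frac C\delta .$$
In both cases it follows that $\sum_{j\ge j_0}S_j\le C\eta\sqrt N$.

**Step 3. Independence within the shortest blocks.** Let $B$ have length $2^{j_0}$, and let $M$ be the number of its entries that lie in $E$. Under the law of the block, and also under the product of its marginals,
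$$\mathbb EM(M-1)\le C\delta^2 .$$

Define a signed measure on configurations of $B$ as follows. It gives mass $1-\sum_{i\in B}\pi_i(E)$ to $(\partial,\dots,\partial)$. It equals $\pi_i$ on the configurations whose only entry in $E$ is the $i$th, and it vanishes elsewhere. Any law with the given marginals differs from this measure, in variation norm, by
$$\mathbb E\big[\{(M-1)+M+1\}\mathbb 1_{M\ge2}\big]\le2\,\mathbb EM(M-1).$$
The three terms come from the configurations with no entry, one entry and several entries in $E$.

The block can therefore be coupled with a version having independent entries, so that they differ only on an event $F_B$ of probability at most $C\delta^2$. We do this independently for different blocks and call the result $Z^*=Z^{(j_0-1)}$. Define $D_B$ and $S_{j_0-1}$ as before, with $B^\circ=B$.

For either version, $\mathbb EM\mathbb 1_{F_B}\le\mathbb P(F_B)+\mathbb EM(M-1)\le C\delta^2$. Hölder's inequality then gives
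$$\mathbb E\Big[\mathbb 1_{F_B}\Big(\sum_{i\in B}\xi_i\Big)^2\Big]\le C\delta^2+C\delta^{2/p}(\mathbb EM\mathbb 1_{F_B})^{1-2/p}\le C\delta^{2-2/p}.$$
There are at most $CN/\delta$ blocks, so $S_{j_0-1}\le C\delta^\kappa\sqrt N$. Altogether,
$$\sum_{j=j_0-1}^{J-1}S_j\le C\eta\sqrt N. \tag{7.3}$$

**Step 4. Conclusion.** Put $\mathbb M_j=\sum_i\delta_{Z_i^{(j)}}$. On $\Omega_1$ we have $\|\mathbb M_{j+1}\|-\|\mathbb M_j\|=\sum_BD_BH$. This sum has independent centered terms, so its $L_1$-norm is at most $S_j$. By (7.3),
$$\mathbb E\big[\mathbb 1_{\Omega_1}\max_j\|\mathbb M_j\|\big]\le CN .$$
Hence the event $\Omega=\Omega_1\cap\{\max_j\|\mathbb M_j\|\le LN\}$ satisfies $\mathbb P(\Omega^c)\le C(\eta+1/L)$.

Apply Lemma 7.2 at each level, and apply the inequality in (7.1) to $Z$ and $Z^*$. We get
$$\mathbb E\Big[\mathbb 1_\Omega\sqrt N\sup_{\mathcal G}|U_nf-U_n^*f|\Big]\le CL^{m-1}N^{-1/2}\Big(\sum_jS_j+1\Big)\le CL^{m-1}\eta .$$
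Markov's inequality completes the proof. ∎

### Proof of Theorem 3.2

By Theorem 3.1 and (7.1), we may replace $U_n$ with $(\mathbb P_n^*)^m$. Mixing plays no further role. We may therefore take $p<\infty$ here and in the next proof, since (2.1) with $p=\infty$ implies (2.1) for every finite $p$.

**Step 1. The local design.** Let $\chi(w,x)=\min\{1,(2+R+R\|x\|-|w|)_+\}$. Assumption 1 i) and a Riemann sum in $\tau$ give
$$N^{-1}\sum_{i\in J_k}\mathbb E\big[g(\tau_{i,k},\zeta_{i,k})\chi(\zeta_{i,k})\big]\to\iint_{|\tau|\le C_1+R}g\chi\,d\tau\,d\Lambda_k \tag{7.4}$$
for every bounded Lipschitz $g$. This is weak convergence of finite measures on a Polish space. The measures are therefore tight, and (7.4) is uniform over bounded, equi-Lipschitz families.

Now $\chi(\zeta_{i,k})=1$ on $A_{i,k}$, and $\|(\Pi-\Pi_d)x\|\to0$ uniformly on compact sets. Also $\mu_nH^p\le C$. Splitting according to whether $\Pi x$ lies in a large compact set, we get
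$$\lim_{d\to\infty}\omega_d=0,\qquad\text{where }\ \omega_d:=\limsup_n(\mu_nH_d^2)^{1/2}. \tag{7.5}$$

**Step 2. Decoupling.** Expand $(\mu_n+(\mathbb P_n^*-\mu_n))^m$. We must show that each term with $j\ge2$ centered factors is $o_{\mathbb P}(N^{-1/2})$, uniformly on $\mathcal G$. For notational ease, let these be the first $j$ factors.

Each centered factor equals $N^{-1}\sum_i(\delta_{Z_i^*}-\pi_i)$. Tuples with a repeated index contribute $O_{\mathbb P}(N^{-1})$, as in (7.1) with $\xi_i+\mathbb E\xi_i$ in place of $\xi_i$.

Colour the indices independently and uniformly with $j$ colours, and let $\mathcal C_1,\dots,\mathcal C_j$ be the colour classes. The sum over distinct indices is $j^j$ times the average, over colourings, of the sum over $\mathcal C_1\times\dots\times\mathcal C_j$. For a fixed colouring the $j$ factors are independent, so we can symmetrize them one after another. It remains to prove, uniformly in the colouring, that
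$$\sqrt N\,\mathbb E\sup_{\mathcal G}|(\mathbb S_1\otimes Q)f|\to0, \tag{7.6}$$
where
$$\mathbb S_a=N^{-1}\sum_{i\in\mathcal C_a}\varepsilon_i\delta_{Z_i^*},\qquad Q=\mathbb S_2\otimes\dots\otimes\mathbb S_j\otimes\mu_n^{m-j}.$$

**Step 3. Proof of (7.6).** By independence, $\mathbb E\|Q\|\le C$ and $\mathbb E\|Q\|_d\le C\mu_nH_d$. Put
$$\bar f(z)=\sup_{\mathcal G}\Big|\int f(z,\cdot)\,dQ\Big|\le H(z)\|Q\|.$$
For fixed $z$, apply (7.11) below to the signs in $\mathbb S_2$, with the measure $\delta_z\otimes\mathbb S_3\otimes\dots\otimes\mathbb S_j\otimes\mu_n^{m-j}$ in the other arguments. This yields $\mathbb E\bar f(z)\le CH(z)N^{-1/2}$.

Let $r^2=N^{-1}\sum_{i\in\mathcal C_1}\bar f(Z_i^*)^2$. Since $Q$ is independent of $(Z_i^*)_{i\in\mathcal C_1}$, the Cauchy–Schwarz inequality gives
$$\mathbb Er\le(\mathbb E\|Q\|)^{1/2}\Big(N^{-1}\sum_{i\in\mathcal C_1}\mathbb E\,\bar f(Z_i^*)H(Z_i^*)\Big)^{1/2}\le CN^{-1/4}.$$
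Now apply (7.10) to the signs in $\mathbb S_1$, with $a_i=N^{-1/2}$, $f'=0$ and this radius $r$. Taking expectations, we find that the upper limit in (7.6) is at most $C\{\Psi_d(\delta)+\omega_d\}$. Let $\delta\to0$ and then $d\to\infty$. ∎

### Proof of Theorem 4.1

**Step 1. The projections.** Define
$$\mu_{n,k}=N^{-1}\sum_i\mathbb P\big((\tau_{i,k},\zeta_{i,k},Y_i)\in\cdot\,,\ A_{i,k}\big),$$
and let $\bar\mu_{n,k}$ be its marginal in $(\tau,w,x)$. The functions $K_v$ are bounded and equi-Lipschitz, and $\chi K_v=K_v$. So (7.4) gives, uniformly in $v$ and $\bar v$,
$$\bar\mu_{n,k}K_v\to\lambda_k(v),\qquad\bar\mu_{n,k}(K_vK_{\bar v})\to\iint K_vK_{\bar v}\,d\tau\,d\Lambda_k. \tag{7.7}$$

By Assumption 3, $\mu_{n,k}-\bar\mu_{n,k}\otimes P_k$ tends to zero in variation norm. The mass of $\bar\mu_{n,k}$ is bounded away from $0$ and $\infty$, and $\mu_{n,k}G^p\le C$. Truncating $G$ shows that $P_kG^p<\infty$. Hölder's inequality then gives
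$$\int G^2\,d|\mu_{n,k}-\bar\mu_{n,k}\otimes P_k|\to0. \tag{7.8}$$

By (7.7) and (7.8), uniformly in $f=f_{\varphi,\mathbf v}$,
$$\mu_n^mf\to P\varphi\prod_k\lambda_k(v_k),\qquad|f^{[k]}-g_k|\le o(1)H,\qquad g_k:=K_{v_k}\varphi_k\prod_{l\ne k}\lambda_l(v_l). \tag{7.9}$$
Here $K_{v_k}$ is evaluated in the local coordinates of site $k$.

**Step 2. Finite-dimensional distributions.** Put $\mathbb L_n(\varphi,\mathbf v)=\sum_k\mathbb G_n^*f_{\varphi,\mathbf v}^{[k]}$. At a fixed index, (7.9) shows that it differs from $\sum_k\mathbb G_n^*g_k$ by $o(1)$ in $L_2$.

Lyapunov's condition holds, since $N^{-p/2}\sum_i\mathbb E\xi_i^p=O(N^{1-p/2})$. In the covariances, the products of means contribute $O(\phi)$. Terms with $s_k\ne s_l$ vanish in the limit, by Assumption 1 iii) and Hölder's inequality. By (7.7) and (7.8), terms with $s_k=s_l$ converge to the corresponding inner products in
$$\mathcal L_k=L_2(d\tau\otimes\Lambda_k\otimes P_k).$$

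**Step 3. Equicontinuity.** For two indices with associated functions $g_k$ and $g_k'$, put $\rho=\sum_k\|g_k-g_k'\|_{\mathcal L_k}$.

This semimetric is totally bounded. Indeed, $\{\varphi_k\}$ is totally bounded in $L_2(P_k)$ by Assumption 5. The set $V$ is weakly compact and metrizable, and $v\mapsto K_v$ is continuous from its weak topology into $L_2(d\tau\otimes\Lambda_k)$ by dominated convergence.

Let $g=f^{[k]}-f'^{[k]}$ range over the pairs at distance $\rho<\delta$. By (7.7)–(7.9), $\limsup_n\sup_g\mu_ng^2\le\delta^2$. Since $|g|\le CH$, symmetrization, contraction and (7.11) give, for every $M>0$,
$$\mathbb E\sup_g|(\mathbb P_n^*-\mu_n)g^2|\le CMN^{-1/2}+C\mu_n(H^2\mathbb 1_{H>M})\le CMN^{-1/2}+CM^{2-p}.$$
Hence $r=\sup_g(\mathbb P_n^*g^2)^{1/2}$ satisfies $\limsup_n\mathbb Er\le\delta$.

Symmetrize again and apply (7.10) with $Q=\mu_n^{m-1}$ and $a_i=N^{-1/2}$. This gives
$$\limsup_n\mathbb E\sup_g|\mathbb G_n^*g|\le C\{\Psi_d(\delta)+\omega_d\}.$$
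Letting $\delta\to0$ and then $d\to\infty$ proves asymptotic equicontinuity. By Lemma A.4, $\mathbb L_n$ converges weakly to a tight Gaussian process.

**Step 4. The ratio.** We have $r_n=\mu_n^mf_{\varphi,\mathbf v}/\mu_n^mf_{1,\mathbf v}\to P\varphi$ uniformly. By Theorem 3.2 and Step 3, $U_nf_{1,\mathbf v}\to\prod_k\lambda_k(v_k)$ uniformly in probability, and this limit is bounded away from zero. Therefore
$$\mathbb Z_n(\varphi,\mathbf v)=\frac{\mathbb L_n(\varphi,\mathbf v)-P\varphi\cdot\mathbb L_n(1,\mathbf v)}{\prod_k\lambda_k(v_k)}+o_{\mathbb P}(1)$$
uniformly. This operation replaces $g_k$ by $K_{v_k}(\varphi_k-P\varphi)/\lambda_k(v_k)$, which gives (4.1). ∎

### Proof of Theorem 4.2

Let $s=(u,t,\theta)\in s_k+hV$. Conditioning on $\langle\theta,X_i\rangle$ writes $P_{n,s}$ as a mixture of the laws $P_{(u',t',\theta)}$. The mixing measure is signed, has total mass one, and is supported where $|u'-u|\le C_1h$ and $|t'-t|\le h$. Its variation norm is bounded, by (2.1) and (7.7). Take the product of the $m$ mixtures and apply the Hölder condition. ∎

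### Proof of Theorem 4.3

**Step 1. Construction.** By (4.2), there are $c_1\in(0,1]$ and a subsequence $(n_r)$ with the following property. Writing $h_r,N_r$ for the values of $h,N$ at $n_r$, and
$$L_r=\lceil\delta/h_r\rceil,\qquad b_r=\max\{1/N_r,\ h_r^{\gamma_p}\},$$
we have $\bar\beta(L_r)\ge c_1b_r$. Since $b_r\to0$, we can thin the subsequence so that
$$b_1\le1,\qquad h_1\le1,\qquad b_{r+1}\le b_r/2,\qquad h_{r+1}\le h_r/2,\qquad n_rb_{r+1}\to0 .$$
Put
$$a_r=\min\{1,h_r/\sqrt{b_r}\},\qquad M_r=\max\{1,h_r/\sqrt{b_r}\}.$$
Then
$$b_ra_r\le h_r\sqrt{b_r},\qquad b_ra_r^2M_r^2=h_r^2,\qquad b_ra_rM_r^p\le h_r\quad(p<\infty).$$
When $M_r>1$, the last bound follows from $b_r\ge h_r^{\gamma_p}$. For $p=\infty$ we have $M_r=1$. Choose $c_0\in(0,1)$ such that $K_2\ge c$ on $[0,c_0]$.

Take mutually independent variables $V_i$, $\varepsilon_i$ and $\sigma_{r,j}$, for $i,j\in\mathbb Z$ and $r\ge1$. The $V_i$ are uniform on $[-1,1]$. The $\sigma_{r,j}\in\{-1,0,1\}$ are symmetric, with
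$$\mathbb P(\sigma_{r,j}\ne0)=\frac{c_1b_r}{4L_r}.$$
If $\sigma_{r,j}\ne0$, call $(r,j)$ a *mark of type $r$*, and say that it covers the times $j,\dots,j+L_r-1$. Almost surely, each time is covered by finitely many marks. The lexicographically largest of them, if there is one, *governs* that time.

Call $i$ *displaced* if it is governed by a mark $(r,j)$ and $V_i>1-a_r/2$. In that case put $Y_i=M_r\sigma_{r,j}$, and let $X_i$ be the image of $V_i$ under the increasing affine map from $(1-a_r/2,1]$ onto $(c_0h_r/2,c_0h_r]$. Otherwise put $(X_i,Y_i)=(V_i,\varepsilon_i)$. This sequence is strictly stationary.

Take $\mathcal H=\mathcal Y=\mathbb R$, $\mathcal H_0=\{0\}$, $R=0$ and all sites equal to $(1/2,0,1)$. Let $\varphi(\mathbf y)=m^{-1}\sum_ky_k$ and $G(y)=\max(1,|y|)$. The conditional law of $Y_i$ given $X_i$ is symmetric, so $r_n=r^{(m)}=0$ for this $\varphi$.

**Step 2. Mixing.** In the definition of the observations at times $\ge k$, replace the $\sigma_{r,j}$ with $j\le0$ by independent copies. The resulting observations have the same law and are independent of those at times $\le0$. They differ from the original ones only if an old or new mark with $j\le0$ covers time $k$.

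Let $r(k)$ be the least $r$ with $L_r>k$. Then
$$\beta(k)\le2\sum_{r\ge r(k)}\frac{c_1b_r}4\le c_1b_{r(k)}\le\bar\beta(L_{r(k)})\le\bar\beta(k).$$

**Step 3. The other assumptions.** Let $h<1/4$. A time with $|V_i|\le2h$ is never displaced. A displaced point of type $r$ can fall in $[-2h,2h]$ only if $h_r\le4h/c_0$. Write $\sum'$ for a sum over these $r$.

Displaced points in $[-2h,2h]$ have total probability at most $\sum'b_ra_r=o(h)$. This proves Assumption 1 i) with $\Lambda_k=\frac12\,dw$ on $[-2,2]$. It also proves Assumption 3, with $P_k$ uniform on $\{-1,1\}$, and the first bound in (2.1).

For $p<\infty$ we have $\mathbb E\xi_i^p\le h+\sum'h_r\le Ch$, and for $p=\infty$ we have $\xi_i\le1$. Given all the $\sigma_{r,j}$, the $\xi_i$ are independent, and
$$\mathbb E\big[\mathbb E(\xi_i\mid\sigma)^2\big]\le2h^2+2\sum{}'\,b_ra_r^2M_r^2\le Ch^2 .$$
The Cauchy–Schwarz inequality gives the pair bound in (2.1). Assumptions 1 iii) and 5 hold trivially.

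**Step 4. A consequence of convergence.** Let $w$ be the common weight function. Split $N^{-1/2}\sum_iw(i,X_i)Y_i$ as $S_n+S_n'$, where $S_n'$ is the contribution of the displaced times.

Put $\lambda=\lambda_1(0)$ and $\Gamma=\iint K_0^2\,d\tau\,d\Lambda_1$, where $K_0$ is $K_v$ at $v=0$. The law of large numbers for the $V_i$ and Step 3 give $N^{-1}\sum_iw(i,X_i)\to\lambda$ in probability. By (7.1),
$$\mathbb Z_n(\varphi,0)=(\lambda^{-1}+o_{\mathbb P}(1))(S_n+S_n')+o_{\mathbb P}(1).$$
The variance in (4.1) equals $\Gamma/\lambda^2$. If the asserted convergence held, $S_n+S_n'$ would thus converge in law to the centered normal law with variance $\Gamma$.

Given $(V,\sigma)$, the term $S_n'$ is fixed. The conditional characteristic function of $S_n$ is $\prod_i\cos(xw(i,V_i)/\sqrt N)$, which tends to $e^{-\Gamma x^2/2}$ in probability. It would follow that $\mathbb Ee^{\mathrm ixS_n'}\to1$ for every $x$, that is, $S_n'\to0$ in probability.

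Write $S_n'=\sum\sigma_{r,j}T_{r,j}$, where the sum is over the marks and the coefficients depend only on $(V,|\sigma|)$. Conditionally on these variables, this is a Rademacher sum. By Lemma A.3 iv), we would obtain $\sum T_{r,j}^2\to0$ in probability.

**Step 5. The contradiction.** Take $n=n_r$. The time weight is at least $c$ on a stretch of at least $cn_rh_r$ consecutive indices. This stretch contains at least $cN_r$ disjoint intervals of length $2L_r$.

Call such an interval *good* if both of the following hold:

- it contains exactly one $j$ with $\sigma_{r,j}\ne0$, and this $j$ lies in its first half;
- at least $L_ra_r/8$ of $V_j,\dots,V_{j+L_r-1}$ exceed $1-a_r/2$.

The count in the second condition is binomial with mean $L_ra_r/4\to\infty$. Hence the intervals are good independently, each with probability at least $cb_r$. Since $N_rb_r\ge1$, the Paley–Zygmund inequality gives at least $cN_rb_r$ good intervals with probability bounded away from zero.

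Outside an event of probability at most $2n_rb_{r+1}\to0$, no mark of higher type covers a time in $[1,n_r]$. The mark of each good interval then governs all the times that it covers, so
$$T_{r,j}\ge cN_r^{-1/2}L_ra_rM_r\ge c\,(N_rb_r)^{-1/2}.$$
Thus $\sum_jT_{r,j}^2\ge c$ with probability bounded away from zero. This contradicts Step 4. ∎

### Proof of Corollary 4.4

Sufficiency in both parts is Theorem 4.1.

In i), suppose that (M1) and (M2) both fail. Then $h^{-\gamma_p}\bar\beta(\lceil\delta/h\rceil)$ is bounded away from zero for every $\delta$, and $\limsup N\bar\beta(\lceil\delta/h\rceil)>0$ for some $\delta$. Hence (4.2) holds.

In ii), take $h_n=1/\lfloor n^{1/(\gamma_p+2)}\rfloor$. This sequence takes every value $1/k$ and satisfies $nh^2\ge h^{-\gamma_p}$. If (M1) fails, then (4.2) holds with $\delta=1$. ∎

### Proof of Corollary 5.1

The vector $\hat{\mathbf v}=(\hat{\mathbf s}-\mathbf s)/h$ tends to zero in norm, in probability. By (4.1) and dominated convergence,
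$$\sup_\varphi\mathbb E\{\mathbb Z(\varphi,\mathbf v)-\mathbb Z(\varphi,0)\}^2\to0\quad\text{as }\mathbf v\to0 .$$
Theorem 4.1 and Lemma A.4 give $\sup_\varphi|\mathbb Z_n(\varphi,\hat{\mathbf v})-\mathbb Z_n(\varphi,0)|\to0$ in probability. When $\hat{\mathbf v}\in V^m$, the two centerings differ by $O(h^\alpha)$, by Theorem 4.2 and the Hölder condition. ∎

### Proof of Corollary 5.2

Write $\mathbf e=e_1\cdots e_m$ and $\mathbf e'=e_1'\cdots e_m'$, viewed as kernels. Apply Theorem 4.1 to the responses $(Y_i,e_i,e_i')$ and the class $\mathcal F\cup\mathbf e\mathcal F\cup\mathbf e'\mathcal F$, with $2G$ in place of $G$. All the assumptions are inherited.

We have $\tilde r_n^{\,e}(\varphi)=\tilde r_n(\mathbf e\varphi)/\tilde r_n(\mathbf e)$ with probability tending to one, and $r_n(\mathbf e\varphi)=r_n(\varphi)$. Hence, uniformly,
$$\mathbb Z_n^e(\varphi,\cdot)=\mathbb Z_n(\mathbf e\varphi,\cdot)-P\varphi\cdot\mathbb Z_n(\mathbf e,\cdot)-\mathbb Z_n(\varphi,\cdot)+o_{\mathbb P}(1).$$
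The $k$th centered projection of this combination is $(e-1)(\varphi_k-P\varphi)$. The functions $1$, $e-1$ and $e'-1$ are orthonormal, so (4.1) gives three independent copies of $\mathbb Z$.

Consequently, the first two moments of $\mathbb P(\sup|\mathbb Z_n^e|\le x\mid\text{data})$ converge to $\mathbb P(\sup|\mathbb Z|\le x)$ and to its square. This proves the second claim, as in [8]. ∎

### Technical lemmas

Fix $k\le m$. For a signed measure $Q$ on $E^{m-1}$ with $\|Q\|<\infty$, let $f_Q(z)$ be the integral of $f$ against $Q$, with the $k$th argument held at $z$.

**Lemma 7.1.** *For finitely many $z_i\in E$ and $a_i\in\mathbb R$, put*
$$\mathbf c(f)=(a_if_Q(z_i))_i,\qquad A^2=\sum_ia_i^2H(z_i)^2,\qquad A_d^2=\sum_ia_i^2H_d(z_i)^2,$$
*and let $|\cdot|$ be the Euclidean norm. There are finite functions $\Psi_d$, not depending on $n$, with $\Psi_d(0+)=0$, such that for all $d\ge0$, $r\ge0$ and $\delta\in(0,1]$,*
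$$\mathbb E\sup_{|\mathbf c(f)-\mathbf c(f')|\le r}|\langle\varepsilon,\mathbf c(f)-\mathbf c(f')\rangle|\le C\Big\{\Psi_d(\delta)\Big(A\|Q\|+\frac r\delta\Big)+A_d\|Q\|+A\|Q\|_d\Big\}. \tag{7.10}$$
*In particular,*
$$\mathbb E\sup_{\mathcal G}|\langle\varepsilon,\mathbf c(f)\rangle|\le CA\|Q\|. \tag{7.11}$$

*Proof.* By homogeneity, assume $\|Q\|=1$. We may also assume $A,r>0$. Put $\Sigma=A_d+A\|Q\|_d$.

**Step 1. Comparison of metrics.** Suppose that $|g|\le\mathsf h\,g_0$ on $E^m$, with $\mathsf h\ge0$. The Cauchy–Schwarz inequality gives
$$|\mathbf c(g)|^2\le\sum_ia_i^2\,\mathsf h_{|Q|}(z_i)\,(\mathsf hg_0^2)_{|Q|}(z_i)=:\int g_0^2\,d\nu_{\mathsf h}. \tag{7.12}$$
The measure $\nu_{\mathsf h}$ does not depend on $g$ and has mass $\sum_ia_i^2\mathsf h_{|Q|}(z_i)^2$.

Let $\mathsf h_0=H^{\otimes m}$, and let $\mathsf h_l$ be the same product with $H_d$ in position $l$. Write $\nu_l=\nu_{\mathsf h_l}$. Then $\nu_0$ has mass $A^2$, and the square roots of the masses of $\nu_1,\dots,\nu_m$ add up to $\Sigma$.

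Let $\mathsf n(z)$ be the unit vector along $(\Pi-\Pi_d)x$, or zero if this vector vanishes. Let $\Pi_d\mathbf v$ be obtained from $\mathbf v$ by projecting each direction. For $f=f_{\varphi,\mathbf v}$ and $f'=f_{\bar\varphi,\bar{\mathbf v}}$, the Lipschitz property of the kernels gives
$$|f-f'|\le\mathsf h_0\frac{|\varphi-\bar\varphi|}F+C\mathsf h_0|\Pi_d\mathbf v-\Pi_d\bar{\mathbf v}|+C\sum_l\mathsf h_l\,|\langle\vartheta_l-\bar\vartheta_l,\mathsf n(z_l)\rangle| .$$
By (7.12), $|\mathbf c(f)-\mathbf c(f')|^2\le C(\rho_1^2+\rho_2^2)$, where
$$\rho_1^2=\int\frac{(\varphi-\bar\varphi)^2}{F^2}\,d\nu_0+A^2|\Pi_d\mathbf v-\Pi_d\bar{\mathbf v}|^2,\qquad\rho_2^2=\sum_l\int\langle\vartheta_l-\bar\vartheta_l,\mathsf n(z_l)\rangle^2\,d\nu_l .$$

Both semimetrics are Hilbertian. They are therefore the canonical semimetrics of independent centered Gaussian processes $\Gamma_1$ and $\Gamma_2$.

For $\rho_1$, apply Assumption 5 to the normalized image of $F^{-2}\nu_0$ on $\mathcal Y^m$. The index set splits into at most $e^{\psi_d(x)}$ sets of $\rho_1$-diameter at most $xA$, where
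$$\psi_d(x)=1+\psi(x/4)+m(d+2)\log(1+C/x).$$
Define the concave function $\Psi_d(\delta)=\int_0^\delta\sqrt{\psi_d(x)}\,dx$.

For $\rho_2$, take $\Gamma_2=\sum_l\langle\vartheta_l,\Xi_l\rangle$. Here the $\Xi_l$ are independent Gaussian vectors with the trace-class covariances $\int\mathsf n(z_l)\otimes\mathsf n(z_l)\,d\nu_l$. Then
$$\mathbb E\sup\Gamma_2\le R\sum_l\mathbb E\|\Xi_l\|\le R\Sigma .$$

**Step 2. Localization.** By Sudakov's inequality for $\Gamma_2$, the index set splits into $M$ cells of diameter at most $r$ for both semimetrics, with $\log M\le\psi_d(r/A)+C\Sigma^2/r^2$. Thus
$$r\sqrt{1+\log M}\le C\Theta,\qquad\Theta:=A\Psi_d(r/A)+\Sigma .$$

By Lemma A.3 ii), we may replace the signs by standard normal variables. Call the resulting process $\Gamma$, and choose one representative in each cell.

On a single cell, the expected oscillation of $\Gamma$ is at most $C\Theta$. This follows from the Sudakov–Fernique comparison with $C(\Gamma_1+\Gamma_2)$ and Dudley's bound for $\Gamma_1$. By Lemma A.2 iii), the largest oscillation over all cells also has expectation at most $C\Theta$.

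If $|\mathbf c(f)-\mathbf c(f')|\le r$, the vectors $\mathbf c$ of the two representatives are within $Cr$ of each other. There are at most $M^2$ such pairs of representatives. Their largest increment has expectation at most $Cr\sqrt{1+\log M}\le C\Theta$.

The left side of (7.10) is therefore at most $C\Theta$. Concavity gives $A\Psi_d(r/A)\le\Psi_d(\delta)(A+r/\delta)$, which proves (7.10). For (7.11), take $d=0$, $\delta=1$, $f'=0$ and $r=A\|Q\|$. ∎

**Lemma 7.2.** *Let $(Z_i,Z_i')$ be finitely many pairs with values in $E\cup\{\partial\}$, such that $\mathcal L(Z_i)=\mathcal L(Z_i')$ and $\mathbb EH(Z_i)^2<\infty$. Suppose that the indices are partitioned into blocks $B$, and that the families $(Z_i,Z_i')_{i\in B}$ are independent. For fixed subsets $B^\circ\subset B$ put*
$$D_B=\sum_{i\in B^\circ}(\delta_{Z_i}-\delta_{Z_i'}),\qquad\mathbb M=\sum_i\delta_{Z_i},\qquad\mathbb M'=\sum_i\delta_{Z_i'} .$$
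*Let $\Omega$ be an event on which $\mathbb M-\mathbb M'=\sum_BD_B$ and $\|\mathbb M\|,\|\mathbb M'\|\le L$. Then*
$$\mathbb E\Big[\mathbb 1_\Omega\sup_{\mathcal G}|\mathbb M^mf-(\mathbb M')^mf|\Big]\le CL^{m-1}S,\qquad S^2=\sum_B\mathbb E\|D_B\|^2 .$$

*Proof.* **Step 1. A linear bound.** We claim that, for a fixed $Q$ and any fixed set of blocks,
$$\mathbb E\sup_{\mathcal G}\Big|\sum_BD_Bf_Q\Big|\le C\|Q\|S. \tag{7.13}$$
The $D_B$ are independent and centered, so we may insert signs $\varepsilon_B$ at the cost of a factor 2. Condition on the $D_B$ and discard those that vanish.

Draw independent points $z_B$ from the laws $H|D_B|/\|D_B\|$. Put $a_B=\pm\|D_B\|/H(z_B)$, with the sign of $D_B(\{z_B\})$. Then $D_B$ is the conditional mean of $a_B\delta_{z_B}$, and
$$\sum_Ba_B^2H(z_B)^2=\sum_B\|D_B\|^2 .$$
Jensen's inequality and (7.11) prove (7.13).

**Step 2. Telescoping.** On $\Omega$,
$$\mathbb M^m-(\mathbb M')^m=\sum_{k=1}^m(\mathbb M')^{k-1}\otimes\Big(\sum_BD_B\Big)\otimes\mathbb M^{m-k}.$$
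Fix $k$, and let $\mathbb M_B,\mathbb M_B'$ be the contributions of block $B$ to $\mathbb M,\mathbb M'$. Write the product of the other $m-1$ factors as $\sum_{\mathbf B}Q_{\mathbf B}$. Here $\mathbf B$ ranges over $(m-1)$-tuples of blocks, and each $Q_{\mathbf B}$ is a positive measure. We must bound $\sum_{B,\mathbf B}D_Bf_{Q_{\mathbf B}}$.

On $\Omega$, the terms in which $B$ occurs in $\mathbf B$ have total absolute value at most
$$(m-1)L^{m-2}\sum_B\|D_B\|\big(\|\mathbb M_B\|+\|\mathbb M_B'\|\big)\le2(m-1)L^{m-1}\max_B\|D_B\| .$$
The expectation of this maximum is at most $S$.

**Step 3. The remaining terms.** Form a random set $\mathcal S$ by selecting each block independently with probability $1/2$. Let $\#\mathbf B$ be the number of distinct blocks in $\mathbf B$, and put
$$Q^{\mathcal S}=\sum_{\mathbf B\in(\mathcal S^c)^{m-1}}2^{1+\#\mathbf B}\,Q_{\mathbf B}.$$
Then
$$\sum_{B\notin\mathbf B}D_Bf_{Q_{\mathbf B}}=\mathbb E_{\mathcal S}\sum_{B\in\mathcal S}D_Bf_{Q^{\mathcal S}},\qquad\mathbb 1_\Omega\le\mathbb 1\{\|Q^{\mathcal S}\|\le2^mL^{m-1}\}.$$
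For fixed $\mathcal S$, the measure $Q^{\mathcal S}$ is independent of $(D_B)_{B\in\mathcal S}$. Apply Jensen's inequality in $\mathcal S$, and then (7.13) conditionally on $Q^{\mathcal S}$. These terms contribute at most $CL^{m-1}S$. ∎

## Appendix. Standard results

**Lemma A.1** ([19]). *Given the laws of two sequences $(S_1,\dots,S_r)$ and $(S_1',\dots,S_r')$ with entries in Polish spaces, there is a coupling such that, simultaneously for all $l$,*
$$\mathbb P\big((S_l,\dots,S_r)\ne(S_l',\dots,S_r')\big)=d_{TV}\big(\mathcal L(S_l,\dots,S_r),\mathcal L(S_l',\dots,S_r')\big).$$

**Lemma A.2** ([23, Chapters 3 and 11]). *Let $\Gamma,\Gamma'$ be separable centered Gaussian processes on a set $\mathcal T$, with canonical semimetrics $\rho,\rho'$.*

i) (Sudakov–Fernique) *If $\rho\le\rho'$, then $\mathbb E\sup\Gamma\le\mathbb E\sup\Gamma'$.*

ii) (Sudakov and Dudley) *For every $x>0$,*
$$cx\sqrt{\log\mathcal N(x,\mathcal T,\rho)}\le\mathbb E\sup\Gamma\le C\int_0^{\operatorname{diam}\mathcal T}\sqrt{\log\mathcal N(y,\mathcal T,\rho)}\,dy .$$

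iii) (Concentration) *Let $S_1,\dots,S_M$ be suprema of absolute values of centered Gaussian processes with variances at most $r^2$. Then*
$$\mathbb E\max_aS_a\le\max_a\mathbb ES_a+Cr\sqrt{\log M}.$$

**Lemma A.3** ([23, Chapters 4 and 6]).

i) *For independent integrable processes $T_i$, $\mathbb E\sup|\sum_i(T_i-\mathbb ET_i)|\le2\,\mathbb E\sup|\sum_i\varepsilon_iT_i|$.*

ii) *For a bounded set of vectors $a$ and a standard normal vector $g$, $\mathbb E\sup_a|\langle\varepsilon,a\rangle|\le\sqrt{\pi/2}\;\mathbb E\sup_a|\langle g,a\rangle|$.*

iii) *If the functions $\Phi_i$ are $L$-Lipschitz and vanish at zero, then $\mathbb E\sup_a|\sum_i\varepsilon_i\Phi_i(a_i)|\le2L\,\mathbb E\sup_a|\langle\varepsilon,a\rangle|$.*

iv) *For every vector $a$, $\mathbb P(|\langle\varepsilon,a\rangle|\ge|a|/2)\ge3/16$.*

**Lemma A.4** ([32, Section 1.5]). *Bounded processes converge weakly in $\ell^\infty(\mathcal T)$ to a tight limit if and only if their finite-dimensional laws converge and they are asymptotically uniformly equicontinuous in probability for some totally bounded semimetric. If the limit is centered Gaussian, its canonical semimetric has this property.*
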